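# Exact Model Size Selection via Arbitrary Rectangle-range Generalized Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the arbitrary rectangle-range generalized elastic net (ARGEN), and in particular the lasso, can nearly skip a prescribed model size $N$. Under Gaussian noise its model size $D$ is shown to satisfy
$$\min\{\mathbb P(D<N),\mathbb P(D>N)\}\le100\sqrt{\kappa\log\tbinom pN}\;\mathbb P(D=N),$$
where $p$ is the number of predictors and $\kappa$ measures the distortion caused by the quadratic penalty. Without that penalty $\kappa=1$, and nothing is assumed on the design, signal, weights or rectangle. The factor has the optimal order jointly in $p$, $N$ and $\kappa$. We also analyze the bisection search used in index tracking to select exactly $N$ stocks. Over all designs, its worst-case number of fits has order $N\log(p/N)$ in the sparse regime, apart from logarithmic terms in the scale of the problem.

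**MSC2020 subject classifications:** Primary 62J07, 60E15; secondary 52A22

## 1 Introduction

Sparse regression is often run under a budget on the number of variables. Ding et al. [8] introduced ARGEN, which extends the lasso [17] and the elastic net [20] by range constraints and weighted penalties. To track an index they follow Wu and Yang [19] and bisect on the $l_1$ parameter until exactly $N$ stocks are selected. This presupposes that the size $N$ is not skipped, or nearly skipped. Under the one-at-a-time condition of [9] the lasso path visits every intermediate size, but the visit may be very short, and the path may have exponentially many pieces [14]. One might expect strongly correlated predictors to enter in clumps. Can a design make the sizes below and above $N$ both likely, while $N$ itself almost never occurs?

Two lines of work come closest. Bellec and Zhang [4] bounded the variance of the lasso model size for general designs, but a variance bound gives no lower bound on the probability of a given size. For sign-constrained least squares with no penalty and no signal, the probabilities of the sizes are the intrinsic volumes of a cone. These concentrate [15] and obey a central limit theorem [12]. Fu, Ma and Wang [11] recently proved that they are log-concave, which excludes gaps in that case. We will see that log-concavity fails for the nonnegative lasso with a signal. We know of no earlier lower bound on the probability of a given size that covers every design and signal.

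Our results are the following.

1. The law of the model size has no gaps, in the sense of a Cheeger-type inequality (Theorem 2.2). Hence a suitable deterministic penalty gives the size $N$ with probability at least of order $(\kappa\log\binom pN)^{-1/2}$ (Corollary 2.3).
2. An equicorrelated design attains this order for all $p$, $N$ and $\kappa$ (Theorem 2.4).
3. The number of fits used by bisection has an upper bound that, for the lasso, is free of the conditioning of the design. A matching lower bound holds (Theorems 3.1 and 3.2).

We write $(\bullet)'$ for the transpose, $\|\bullet\|$ for the Euclidean or operator norm, $\|\bullet\|_F$ for the Frobenius norm, $|\bullet|$ for the entrywise absolute value, and $\mathbf 1$ for the vector of ones. The data follow the model
$$Y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\quad\sigma>0,$$
with a deterministic $n\times p$ design $X$. The mean $\mu$ is arbitrary, and the linear model is the case $\mu=X\beta^*$.

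Section 2 treats the law of the model size, Section 3 treats the bisection search, and Section 4 lists open questions. The proofs are in the Appendix.

## 2 The Model Size of ARGEN

### 2.1 Definition

Let $\mathcal I=\prod_i[s_i,t_i]\subset\mathbb R^p$ with $-\infty\le s_i<t_i\le\infty$. Let $\mathrm w\ge0$ be a weight vector, $\Sigma$ a positive semi-definite matrix, and $\lambda\ge0$. The ARGEN estimator is
$$\widehat\beta\in\operatorname*{arg\,min}_{\beta\in\mathcal I}\big(\|Y-X\beta\|^2+2\lambda\,\mathrm w'|\beta|+\beta'\Sigma\beta\big).\tag{2.1}$$
In the notation of [8], $\lambda_n^{(1)}=2\lambda$ and $\lambda_n^{(2)}\Sigma_n=\Sigma$.

**Definition 2.1.** A coordinate of $\beta$ is *free* if $\beta_i\notin\{0,s_i,t_i\}$. The *model size* $D=D(\lambda)$ is the smallest number of free coordinates of a minimizer of (2.1). The rectangle is *conic* if each of its finite endpoints is $0$.

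For a unique minimizer, $D$ counts the groups $1-$ and $1+$ of [8]. For a conic rectangle, such as $\mathbb R^p$ or $[0,\infty)^p$, it is the number of selected variables.

We assume that for some $c>0$ and $\kappa\ge1$,
$$c\,X'X\preceq X'X+\Sigma\preceq\kappa c\,X'X.\tag{2.2}$$
If $\Sigma=0$, this holds with $\kappa=1$ for every design, including those with $p>n$. If $X$ has full column rank, one may take $\kappa=1+\|\Sigma\|/\Lambda_{\min}(X'X)$, where $\Lambda_{\min}$ is the smallest eigenvalue. The stock selection step in [8] uses $\Sigma=0$ and $\mathcal I=[0,\infty)^p$.

### 2.2 Absence of Gaps

Put $K_N=\min\{n,\log\binom pN\}$. The following is our main result. It is proved in Appendix A.

**Theorem 2.2.** *Under (2.2), for all $\mu,\sigma,\mathcal I,\mathrm w,\lambda$ and every integer $1\le N<p$,*
$$\min\{\mathbb P(D<N),\mathbb P(D>N)\}\le100\sqrt{\kappa K_N}\;\mathbb P(D=N).\tag{2.3}$$

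Gaussian isoperimetry does not give (2.3) directly, because the regions $\{D<N\}$ and $\{D>N\}$ can touch. The proof rests instead on an exact identity. When $\Sigma=0$ and $J$ is the Jacobian of $Y\mapsto X\widehat\beta$, it reads
$$\nabla\mathbb 1_{\{D<N\}}=-\operatorname{div}\big(J\,\mathbb 1_{\{D=N\}}\big).$$
Thus the whole boundary of $\{D<N\}$ is generated by a bounded field that lives on $\{D=N\}$.

With $\kappa=1$ and $n$ in place of $K_N$, the proof uses only that the fit is Lipschitz and that $J$ is almost everywhere an orthogonal projection. That version therefore holds for $D=\operatorname{rank}J$ under any polyhedral convex penalty or constraint. Examples are the fused lasso, SLOPE and isotonic regression.

The inequality also contains a variance bound. Let $m$ be a median of $D$ and $h_j=1+100\sqrt{\kappa K_j}$. Then $\mathbb P(D\ge j)\le h_j\mathbb P(D=j)$ for $j>m$, and symmetrically for $j<m$. Summation by parts gives $\mathbb E(D-m)^2\le2\mathbb E[h_D|D-m|]$, so $\operatorname{Var}D\le4\mathbb Eh_D^2$. For the lasso this recovers the bound of [4], up to multiplicative and additive absolute constants.

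**Corollary 2.3.** *Assume (2.2) and $1\le N<p$. Let $0<\lambda_-<\lambda_+$ satisfy*
$$\mathbb P(D(\lambda_-)\ge N)\ge\tfrac12,\qquad\mathbb P(D(\lambda_+)\le N)\ge\tfrac12.\tag{2.4}$$
*Then $N$ is a median of $D(\lambda)$ for some deterministic $\lambda\in[\lambda_-,\lambda_+]$, and*
$$\mathbb P(D(\lambda)=N)\ge\frac1{2+200\sqrt{\kappa K_N}}.$$

### 2.3 Optimality

The next theorem and Corollary 2.3 are proved in Appendix B.

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. For all $1\le N<p$ and $\kappa\ge1$ there is an instance with $n=p$, $\mathcal I=[0,\infty)^p$, $\mathrm w=\mathbf 1$ and $\mu=X\beta^*$, $\beta^*\in\mathcal I$, that satisfies (2.2), satisfies (2.4) for some $\lambda_\pm$, and has*
$$\sup_{\lambda\ge0}\mathbb P(D(\lambda)=N)\le\frac C{\sqrt{\kappa\log\binom pN}}.$$
*For $\kappa=1$ the instance has $\Sigma=0$.*

At the penalty given by Corollary 2.3, both probabilities on the left of (2.3) are at least $1/2-\mathbb P(D=N)$. So Theorem 2.2 and Corollary 2.3 have the optimal order in $(p,N,\kappa)$. The proof shows that (2.3) is also optimal for $\mathcal I=\mathbb R^p$. When $\kappa=1$ and $1\ll N\ll p$, the extremal design is a one-factor model with correlations close to $1/N$.

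Now take $N=\kappa=1$ and let $p\to\infty$. At that penalty, $\mathbb P(D=0)$ and $\mathbb P(D\ge2)$ tend to $1/2$, while $\mathbb P(D=1)$ tends to $0$. A log-concave law would satisfy $\mathbb P(D=j)\le\mathbb P(D=1)^j/\mathbb P(D=0)^{j-1}$, which is impossible here. Hence the theorem of [11] does not extend to this setting.

Two examples with $p=2$ identical columns and equal weights explain our conventions.

- With $\Sigma=I$ and $\mathcal I=[0,\infty)^2$, the two coefficients are equal [20], so $D\in\{0,2\}$. Condition (2.2) cannot be dropped.
- With $\Sigma=0$ and $\mathcal I=[0,t]^2$, the sparsest minimizer has exactly one nonzero coordinate with probability $O(t)$ as $t\to0$. So (2.3) would fail if coordinates at nonzero bounds were counted.

## 3 Bisection Algorithm for Selecting $N$ Variables

The search in [8, Algorithm 2], with a general initial interval, is the following.

> **Algorithm 1.** *Input:* $N$ and a deterministic interval $[\lambda_-,\lambda_+]$.
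> 1. Fit (2.1) at the midpoint $\lambda$ of the current interval.
> 2. If $D(\lambda)=N$, output $\lambda$ and stop.
> 3. If $D(\lambda)>N$, keep the upper half of the interval. Otherwise keep the lower half. Return to step 1.

Let $T$ be the number of fits. Let $\mathcal B=\{D(\lambda_-)>N>D(\lambda_+)\}$ be the event that the initial interval brackets the target. We do not assume that $D$ is monotone in $\lambda$, or that the columns are in general position.

**Theorem 3.1.** *Assume (2.2). Let $\mathcal I$ be conic, $1\le N<p$ and $\lambda_->0$. For all $\rho>0$ and integers $d\ge0$,*
$$\mathbb P\big(\mathcal B,\ \|Y\|\le\rho\sigma,\ T>d\big)\le2^{-d}\,\kappa\rho^2\Big(\frac{\lambda_+}{\lambda_-}\Big)^2\Big(\frac{2ep}N\Big)^{3N}.$$

Thus $3N\log_2(2ep/N)$ fits suffice with high probability, up to additive logarithmic terms. If the search starts from $\lambda_-=0$, as in [8], the same proof applies on the event that the lower endpoint after $d$ fits is at least a given $\lambda_*>0$. Then $\lambda_*$ replaces $\lambda_-$ in the bound.

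One might hope that a bisection needs only polylogarithmically many fits. It can need the full number above, even on pure noise.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. For $N\ge5$ and $p\ge11N$ there is an $(N+3)\times p$ design such that, with $\mathcal I=[0,\infty)^p$, $\mathrm w=\mathbf 1$, $\Sigma=0$, $Y\sim\mathcal N(0,I)$ and $[\lambda_-,\lambda_+]=[1,2]$,*
$$\mathbb P\Big(\mathcal B,\ T>\Big\lfloor\frac{N-1}4\Big\rfloor\log_2\Big\lfloor\frac pN\Big\rfloor-C\Big)\ge c.$$

Here $\rho$ may be taken of order $\sqrt N$, so both bounds have order $N\log(p/N)$. The proofs are in Appendices C and D.

## 4 Conclusion and Future Perspectives

Collinearity alone cannot make the lasso or its rectangle-range version skip a model size. A quadratic penalty can deepen a gap, and in the worst case it does so by a factor of order $\sqrt\kappa$. For a particular response, however, the penalties that give size $N$ may fill only an exponentially short interval.

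Three questions remain open. First, (2.2) fails when $p>n$ and $\Sigma$ is positive definite, and we do not know whether a sparse eigenvalue condition can replace it. Second, the left side of (2.3) may admit a logarithmic gain in the tails, as in Gaussian isoperimetry. Third, the design in Theorem 3.2 is badly conditioned, and bisection may be much faster on well-conditioned designs.

## Appendix A Proof of Theorem 2.2

By (2.2), $X$ and $X'X+\Sigma$ have the same kernel. Let $r$ be their rank. Write $X'X+\Sigma=Z'Z$, with $Z$ of size $r\times p$, and $X=RZ$. Then $(\kappa c)^{-1}I\preceq R'R\preceq c^{-1}I$. Up to an additive constant, (2.1) is
$$\min_{\beta\in\mathcal I}\ \|y-Z\beta\|^2+2\lambda\,\mathrm w'|\beta|,\qquad y=R'Y=R'\mu+Bx.\tag{A.1}$$
Here $x$ has the standard Gaussian law $\gamma$ on $\mathbb R^r$, and $B=\sigma(R'R)^{1/2}$ satisfies $\|B\|\|B^{-1}\|\le\sqrt\kappa$.

Let $P_S$ be the orthogonal projection onto the span of the columns of $Z$ indexed by $S$. For the lasso, the next lemma is the familiar local description of the fit [18].

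**Lemma A.1.** *For any $r\times p$ matrix $Z$, problem (A.1) has a minimizer, and $\theta(y)=Z\widehat\beta$ is unique and 1-Lipschitz. There is a finite union $\mathcal H$ of hyperplanes such that on each component of its complement $\theta$ is affine, with Jacobian $J=P_S$ for some $S$ satisfying $\#S=\operatorname{rank}J=D$. If $\mathcal I$ is conic, at most $2^j\binom pj$ of these affine maps have rank $j$.*

*Proof.* Let $g=\lambda\mathrm w'|\bullet|$ on $\mathcal I$ and $g=\infty$ elsewhere. The function $u\mapsto\inf\{g(\beta):Z\beta=u\}$ is proper, convex and polyhedral, and the infimum is attained when finite. Its proximal map is $\theta$. This proves the first assertion.

A *pattern* specifies a set $S$ of free coordinates, their signs, and the values of the other coordinates. The vectors with a given pattern form a convex set $Q$. On $Q$ the subdifferential of $g$ is a fixed product $U$ of intervals, whose factors indexed by $S$ are single points. By the optimality conditions, the responses that admit a minimizer in $Q$ form the set
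$$\mathcal Y_Q=ZQ+\{u:Z'u\in U\}.$$
Differences of points of the first summand lie in the range of $P_S$, and those of the second lie in its kernel. Hence $\theta(y)-P_Sy$ is constant on $\mathcal Y_Q$. These finitely many convex sets cover $\mathbb R^r$ and have polyhedral closures. Let $\mathcal H$ contain their boundaries.

For $y\notin\mathcal H$, take a minimizer with the fewest free coordinates. Suppose $Zv=0$ for some $v\ne0$ supported on $S$. The objective is affine along $v$ as long as the pattern is unchanged, so it is constant there. Moving in a direction that decreases some $|\beta_i|$, we reach a minimizer with fewer free coordinates. This is a contradiction, so $\operatorname{rank}P_S=\#S=D$.

Finally, a conic rectangle has at most $2^j\binom pj$ patterns with $j$ free coordinates. ∎

We call a matrix field *divergence-free* if each row has zero distributional divergence. The use of cofactors below is a standard device in rigidity theory; see, for example, [7].

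**Lemma A.2.** *The fields $\mathbb 1_{\{D<N\}}I+\mathbb 1_{\{D=N\}}J$ and $\mathbb 1_{\{D>N\}}I+\mathbb 1_{\{D=N\}}(I-J)$ are divergence-free in $y$.*

*Proof.* The cofactor matrix of the Jacobian of a smooth map is divergence-free [10, Section 8.1.4]. By mollification and dominated convergence, the same holds for Lipschitz maps. For $\tau>0$, the map $y+(\tau-1)\theta(y)$ has Jacobian $\tau J+I-J$. Its cofactor matrix is
$$\tau^{D-1}J+\tau^D(I-J)=\sum_{j\ge0}\tau^j\big(\mathbb 1_{\{D=j+1\}}J+\mathbb 1_{\{D=j\}}(I-J)\big).$$
So each coefficient of this polynomial in $\tau$ is divergence-free. Since $J=0$ on $\{D=0\}$, the coefficients with $j<N$ sum to the first field. The two fields sum to $I$. ∎

We now recall some facts on Gauss space [3]. Let $L=-\Delta+x\cdot\nabla$, with domain $\mathcal D\subset L^2(\gamma)$, and let $\delta_i=x_i-\partial_i$ be the adjoint of $\partial_i$. Polynomials are dense in $\mathcal D$ for the graph norm, and $\partial_iL=(L+1)\partial_i$ on polynomials. The Hermite expansion shows that $\delta_i\delta_j:\mathcal D\to L^2(\gamma)$ is bounded and that
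$$\mathbb E\|\nabla^2\phi\|_F^2+\mathbb E\|\nabla\phi\|^2=\mathbb E(L\phi)^2,\qquad\phi\in\mathcal D.\tag{A.2}$$
In particular $\mathcal D\subset W^{2,2}_{\rm loc}$, so the first and second derivatives of $\phi\in\mathcal D$ vanish almost everywhere on $\{\phi=0\}$. For a measurable set $F$, hypercontractivity and Mehler's formula give, respectively,
$$\mathbb E[\mathbb 1_Fe^{-tL}\mathbb 1_F]\le\gamma(F)^{1+\tanh(t/2)},\qquad\|\nabla e^{-tL}\mathbb 1_F\|\le\frac1{\sqrt{2\pi(e^{2t}-1)}}\le\frac1{\sqrt{4\pi t}}.\tag{A.3}$$

The next lemma is a matrix-valued form of the obstacle decomposition that Ouyang, Spector and Stockdale [16] used for dimension-free weak-type bounds. Gaussian versions of their method appear in [6, 13]. The idea of discarding the set $\Omega$ is theirs. We prove the form we need.

**Lemma A.3.** *Let $A\in L^2(\gamma)$ be matrix-valued, $m=\mathbb E\|A\|_F$ and $\alpha>0$. Then $A=G+(L+\alpha)U$, where the entries of $U$ lie in $\mathcal D$, $\mathbb E\|G\|_F^2\le m/2$, and $\Omega=\{U\ne0\}$ satisfies $\gamma(\Omega)\le2m$.*

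*Proof.* Let $G$ minimize $\mathbb E\langle A-G,(L+\alpha)^{-1}(A-G)\rangle$ over the weakly compact convex set $\{\|G\|_F\le1/2\text{ a.e.}\}$. Put $U=(L+\alpha)^{-1}(A-G)$. Optimality gives $G=U/(2\|U\|_F)$ on $\Omega$. Off $\Omega$ we have $LU=0$, and so $G=A$, almost everywhere.

Let $\psi(U)=(\eta+\|U\|_F^2)^{1/2}$ with $\eta>0$, and put $V=(\nabla\psi)(U)$. By convexity,
$$\mathbb E\langle A-G,V\rangle=\sum_i\mathbb E\langle\partial_iU,(\nabla^2\psi)(U)\,\partial_iU\rangle+\alpha\,\mathbb E\langle U,V\rangle\ge0.$$
Letting $\eta\downarrow0$ gives
$$\gamma(\Omega)/2=\mathbb E[\|G\|_F\mathbb 1_\Omega]\le\mathbb E[\|A\|_F\mathbb 1_\Omega].$$
Hence $\gamma(\Omega)\le2m$ and $\mathbb E\|G\|_F\le m$. Since $\|G\|_F\le1/2$, the lemma follows. ∎

**Lemma A.4.** *Let $0<a=\gamma(\mathcal E)\le1/2$ and $0\le f\le\mathbb 1_{\mathcal E}$. Suppose that a matrix field $A$ and a vector field $b$ in $L^2(\gamma)$ satisfy*
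$$\mathbb E[fL\phi]=\mathbb E\langle A,\nabla^2\phi\rangle+\mathbb E\langle b,\nabla\phi\rangle\tag{A.4}$$
*for all polynomials $\phi$. Then*
$$\mathbb Ef\le\frac{13}{16}a+4\,\mathbb E\|A\|_F+\frac{\mathbb E\|b\|}{\sqrt{2\log_2(1/a)}}.$$

*Proof.* Put $\Lambda=\frac12\log_2(1/a)\ge\frac12$, and apply Lemma A.3 with $\alpha=\Lambda+2$. Let $F=\mathcal E\setminus\Omega$ and
$$\phi=(L+\Lambda)^{-1}\mathbb 1_F=\int_0^\infty e^{-\Lambda t}e^{-tL}\mathbb 1_F\,dt.$$
By (A.2), the identity (A.4) extends to $\mathcal D$. Therefore
$$\mathbb E[f\mathbb 1_F]=\Lambda\mathbb E[f\phi]+\mathbb E\langle G,\nabla^2\phi\rangle+\mathbb E\langle(L+\Lambda+2)U,\nabla^2\phi\rangle+\mathbb E\langle b,\nabla\phi\rangle.$$

For the first term, use $f,\mathbb 1_F\le\mathbb 1_{\mathcal E}$, (A.3), and the substitution $u=\Lambda t$. The term is at most
$$a\int_0^\infty e^{-u}\,2^{-2\Lambda\tanh(u/2\Lambda)}\,du\le a\int_0^\infty e^{-u}\,\frac{1+e^{-u}}2\,du=\frac34a.$$
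Here we used $2\Lambda\tanh(u/2\Lambda)\ge\tanh u\ge1-e^{-u}$, and $2^{-v}\le1-v/2$ on $[0,1]$.

Since $\mathbb E(L\phi)^2\le a$, (A.2) bounds the second term by $\sqrt{am/2}\le a/16+2m$.

The third term equals $\mathbb E\big[(\sum_{i,j}\delta_i\delta_jU_{ij})\,(L+\Lambda)\phi\big]$. This follows from the commutation rule when $U$ and $\phi$ are polynomials, and by continuity in general. The term is zero, because $(L+\Lambda)\phi=\mathbb 1_F$, while $U$ and its first two derivatives vanish almost everywhere on $F$.

By (A.3), $\|\nabla\phi\|\le1/(2\sqrt\Lambda)$, which bounds the fourth term. Finally, $\mathbb Ef\le\mathbb E[f\mathbb 1_F]+2m$. Adding the estimates proves the lemma. ∎

*Proof of Theorem 2.2.* Since $D\le r$, we may assume $N<r$. Put $k=\min\{N,r-N\}$. If $k=N$, let $\Pi=J$ and $\mathcal E_0=\{D<N\}$. Otherwise let $\Pi=I-J$ and $\mathcal E_0=\{D>N\}$. On $\{D=N\}$, the projection $\Pi$ has rank $k$ and takes at most $W=\binom pN$ values.

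Choose $\mathcal E$ to be $\mathcal E_0$ or its complement, so that its probability $a$ is at most $1/2$. The left side of (2.3) is at most $a$, and we may assume $a>0$. If a field $M$ is divergence-free in $y$, the chain rule shows that $BMB^{-1}$ is divergence-free in $x$. By Lemma A.2, with the appropriate sign,
$$M=\mathbb 1_{\mathcal E}I+A_0,\qquad A_0=\pm\mathbb 1_{\{D=N\}}B\Pi B^{-1},$$
is divergence-free in $x$. Moreover $\|A_0\|\le\sqrt\kappa$ and $\|A_0\|_F\le\sqrt{\kappa k}$.

Let $q(x)=\kappa^{-1/2}\max_\Pi\|B\Pi B^{-1}x\|$, where the maximum runs over the values of $\Pi$ on $\{D=N\}$ and an empty maximum is $0$. This is a maximum of at most $W$ functions, each 1-Lipschitz with mean at most $\sqrt k$. Gaussian concentration gives
$$\mathbb P(q>\rho)\le a/32,\qquad\rho=\sqrt k+\sqrt{2\log(32W/a)}.$$
Put $\chi=\min\{1,(\rho+1-q)_+\}$. Then $\|\nabla\chi\|\le\mathbb 1_{\{q>\rho\}}$ almost everywhere.

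Test the $i$th row of $M$ against $\chi\,\partial_i\phi$ times the Gaussian density, and sum over $i$. This is allowed because $M$ is bounded and the test functions lie in $W^{1,1}(\mathbb R^r)$. The result is (A.4) with
$$f=\chi\mathbb 1_{\mathcal E},\qquad A=\chi A_0,\qquad b=M\nabla\chi-\chi A_0x.$$
Writing $p_N=\mathbb P(D=N)$, we have
$$\mathbb Ef\ge\frac{31}{32}a,\qquad\mathbb E\|A\|_F\le\sqrt{\kappa k}\,p_N,\qquad\mathbb E\|b\|\le\frac a{32}+\sqrt\kappa\,(\rho+2)\,p_N.$$
Lemma A.4 and $\log_2(1/a)\ge1$ now yield
$$a\le8\sqrt\kappa\,p_N\big(5\sqrt k+\sqrt2+\sqrt{\log(64W)}\big).\tag{A.5}$$
Since $W\ge2^k\ge2$, the bracket is at most $11\sqrt{\log W}$.

We may instead take $q(x)=\|x\|$. The same argument gives (A.5) with $(r,1)$ in place of $(k,W)$. As $2\le r\le n$, the bracket is then at most $8\sqrt n$. The two bounds prove (2.3). ∎

## Appendix B Proofs of Corollary 2.3 and Theorem 2.4

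**Lemma B.1.** *Let $\theta_j\to\theta$ pointwise. Suppose all these maps are 1-Lipschitz, and their Jacobians $J_j,J$ are almost everywhere orthogonal projections. Then $\mathbb P(\operatorname{rank}J_j\ne\operatorname{rank}J)\to0$ under any absolutely continuous law.*

*Proof.* The convergence is locally uniform, so $J_j\to J$ weak-$*$ in $L^\infty$. Hence
$$\mathbb E\|J_j-J\|_F^2=\mathbb E\operatorname{trace}(J_j+J-2J_jJ)\to0.$$
So the traces converge in probability, and they are integers. ∎

*Proof of Corollary 2.3.* The fit is the proximal map of $\lambda$ times a fixed convex function, so it is continuous in $\lambda>0$. By Lemma B.1, the law of $D(\lambda)$ is continuous too. The sets $\{\lambda:\mathbb P(D\ge N)\ge1/2\}$ and $\{\lambda:\mathbb P(D\le N)\ge1/2\}$ are therefore nonempty closed subsets covering $[\lambda_-,\lambda_+]$, and so they meet. At a common point the left side of (2.3) is at least $1/2-\mathbb P(D=N)$. Rearranging gives the claim. ∎

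*Proof of Theorem 2.4.* Let $P=\mathbf 1\mathbf 1'/p$, $\omega=(p-N)/N$ and $\sigma=1$. Take
$$X=I-P+\sqrt{\kappa\omega}\,P,\qquad\Sigma=(\kappa-1)(I-P),\qquad\beta^*=b\mathbf 1,\quad b>0.$$
Then $H=X'X+\Sigma=\kappa(I+\varrho\mathbf 1\mathbf 1')$ with $\varrho=(\omega-1)/p>-1/p$, and (2.2) holds with $c=1$. Also $X'Y=\xi+\zeta\mathbf 1$, where $\xi=(I-P)\epsilon$ is independent of $\zeta\sim\mathcal N(\kappa\omega b,\kappa\omega/p)$.

The optimality conditions give $\kappa\widehat\beta_i=(\xi_i-\tau)_+$, where $\tau$ solves
$$\Psi(\tau):=\tau-\varrho\sum_i(\xi_i-\tau)_+=\lambda-\zeta.$$
The function $\Psi$ is an increasing bijection of $\mathbb R$. So $D\to p$ in probability as $\lambda-\kappa\omega b\to-\infty$, and $D\to0$ as $\lambda-\kappa\omega b\to\infty$. Thus (2.4) holds with $\lambda_-=1$ once $b$, and then $\lambda_+$, are large.

We have $D=N$ exactly when $\tau$ lies between the $N$th and $(N+1)$th largest coordinates of $\xi$. Their distance $\Delta$ equals the corresponding spacing of $\epsilon$. On this interval $\Psi$ has slope $1+N\varrho=2(p-N)/p$. Conditioning on $\xi$ and putting $k=\min\{N,p-N\}$, we get
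$$\mathbb P(D=N)\le\frac{2(p-N)}p\sqrt{\frac p{2\pi\kappa\omega}}\;\mathbb E\Delta\le\sqrt{\frac k\kappa}\;\mathbb E\Delta.\tag{B.1}$$

Let $\Phi$ be the standard normal distribution function and $u=1-\Phi(v)$. Mills' ratio gives $\Phi'(v)\ge c_0u(1-u)\sqrt{\log(e/u)}$ for an absolute $c_0>0$. Integrate over $v$ the probability that exactly $N$ coordinates of $\epsilon$ exceed $v$. By symmetry,
$$\mathbb E\Delta=\binom pk\int_{\mathbb R}u^k(1-u)^{p-k}\,dv\le\frac p{c_0k(p-k)}\,\mathbb E\frac1{\sqrt{\log(e/V)}},\qquad V\sim\operatorname{Beta}(k,p-k).$$
By Markov's inequality, $\mathbb P(V>\sqrt{k/p})\le\sqrt{k/p}$. So the last expectation is at most
$$\sqrt{2/\log(ep/k)}+\sqrt{k/p}\le3/\sqrt{\log(ep/k)}.$$
Together with (B.1) and $\log\binom pN\le k\log(ep/k)$, this proves the theorem. ∎

To treat $\mathcal I=\mathbb R^p$, increase $b$ and $\lambda$ with $\lambda-\kappa\omega b$ fixed. This changes neither $\tau$ nor $\widehat\beta$. Since $(X'Y-H\widehat\beta)_i=\lambda-(\tau-\xi_i)_+$, the same vector solves the unconstrained problem with probability tending to one.

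## Appendix C Proof of Theorem 3.1

We use the reduction (A.1). The key fact is that passing through a size means crossing two perpendicular walls.

**Lemma C.1.** *Fix $\lambda$ and let $\mathcal I$ be conic. There are at most $(2ep/N)^{3N}$ pairs of perpendicular hyperplanes with the following property. If $y,\tilde y\notin\mathcal H$ and $D(y)>N>D(\tilde y)$, then $y$ is within distance $\|y-\tilde y\|$ of both hyperplanes of some pair.*

*Proof.* After an arbitrarily small perturbation, the segment from $y$ to $\tilde y$ crosses the hyperplanes of $\mathcal H$ one at a time. At a crossing with unit normal $\nu$, the two affine pieces of $\theta$ agree on the hyperplane. Their Jacobians are symmetric, so $J_1-J_2=t\nu\nu'$. Here $t$ is the difference of the ranks, and $|t|\le1$ because $J_1,J_2$ are orthogonal projections. If $t=0$, the pieces coincide. If $t=1$, then $J_1\nu=\nu$ and $J_2\nu=0$.

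The segment therefore meets three consecutive affine pieces of ranks $N+1$, $N$ and $N-1$. The middle Jacobian annihilates the normal of the first wall and fixes the normal of the second. So these walls are perpendicular. They are determined by the three affine maps, and by Lemma A.1 the number of triples is at most
$$8^N\binom p{N+1}\binom pN\binom p{N-1}\le8^N\binom pN^3\le(2ep/N)^{3N}.$$
Since there are finitely many triples, we can let the perturbation tend to zero. ∎

*Proof of Theorem 3.1.* Put $\delta=2^{-d}(\lambda_+-\lambda_-)$. On $\mathcal B\cap\{T>d\}$, one of the $2^d$ dyadic subintervals $[\lambda,\lambda+\delta]$ satisfies $D(\lambda)>N>D(\lambda+\delta)$.

Since $\mathcal I$ is conic, the model size at $(y,\lambda+\delta)$ equals that at $(\tilde y,\lambda)$, where $\tilde y=\lambda y/(\lambda+\delta)$. Almost surely neither point lies in $\mathcal H$. If $\|Y\|\le\rho\sigma$, then
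$$\|y-\tilde y\|\le\eta:=\rho\|B\|\delta/\lambda_-.$$

For orthonormal $\nu_1,\nu_2$, the density of $(\nu_1'y,\nu_2'y)$ is at most $\|B^{-1}\|^2/(2\pi)$. So $y$ is within $\eta$ of two given perpendicular hyperplanes with probability at most
$$(2\eta)^2\|B^{-1}\|^2/(2\pi)\le4^{-d}\kappa\rho^2(\lambda_+/\lambda_-)^2.$$
Summing over the $2^d$ subintervals and the pairs in Lemma C.1 proves the theorem. ∎

## Appendix D Proof of Theorem 3.2

We need a polygon with very many vertices that is the shadow of a polytope with few facets. Such constructions go back to [1, 5], and one for the parabola is given in [2]. Here is a short version. Let $\mathcal P_M=\operatorname{conv}\{(j,j^2):j=0,\dots,M\}$.

**Lemma D.1.** *For $m\ge3$ and $k\ge1$, $\mathcal P_{m^k}$ is a linear image of a polytope in $\mathbb R^{2k}$ defined by at most $2mk$ inequalities.*

*Proof.* The case $k=1$ is immediate. Given $M$, let $u(x)=\operatorname{dist}(x,2M\mathbb Z)$. The curve $(x,u(x),x^2-u(x)^2)$, $0\le x\le mM$, is affine between multiples of $M$. Its convex hull $\mathcal T$ is three-dimensional with at most $m+1$ vertices, so it has at most $2m$ facets. We claim that
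$$\mathcal P_{mM}=\{(x,z+q):(x,u,z)\in\mathcal T,\ (u,q)\in\mathcal P_M\}.$$
This adds two variables and at most $2m$ inequalities, so the lemma follows by induction.

The right side is convex and contains every vertex $(j,j^2)$, as one sees by taking $u=u(j)$ and $q=u^2$.

Conversely, let $s\in\frac12+\mathbb Z$ and $t=u(s)\in\frac12+\mathbb Z$. On the curve,
$$z-2sx+s^2+2tu-t^2=(x-s)^2-(u-t)^2\ge0,$$
because $u(\bullet)$ is 1-Lipschitz. So the left side is nonnegative on $\mathcal T$. On $\mathcal P_M$ we have $q-2tu+t^2\ge1/4$. Adding gives $z+q-2sx+s^2\ge1/4$, and these inequalities include all the lower edges of $\mathcal P_{mM}$. For the upper edge, note that $q\le Mu$, and that $z+Mu=x^2\le mMx$ at the vertices of $\mathcal T$. ∎

*Proof of Theorem 3.2.* Put $k=\lfloor(N-1)/4\rfloor$, $m=\lfloor p/N\rfloor\ge11$ and $M=m^k$. For a polyhedron $Q$, let $\Pi_Q$ be the Euclidean projection onto $Q$, and let $d_Q$ be the rank of its Jacobian. That Jacobian is almost everywhere an orthogonal projection.

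*Step 1: a cone that is sensitive to tiny shifts.* Let $c_1\le1/10$ be a small absolute constant. Put $h=c_1/M$ and $x_j=-2c_1+jh$ for $0\le j\le M$. Let $\mathcal C\subset\mathbb R^3$ be the cone generated by the vectors $a_j=(1,x_j,x_j^2)$. The facet spanned by $a_j,a_{j+1}$ has outer normal
$$n_j=(-x_jx_{j+1},\ x_j+x_{j+1},\ -1).$$
For $1\le j<M$, we have $d_{\mathcal C}=1$ on the open cone generated by $a_j,n_{j-1},n_j$. We have $d_{\mathcal C}=2$ on the open cone generated by $a_j,a_{j+1},n_j$.

As $c_1\to0$, the two bases
$$\Big(a_j,\frac{a_{j+1}-a_j}h,n_j\Big),\qquad\Big(a_j,\frac{n_j-n_{j-1}}{2h},n_j\Big)$$
tend to $(e_1,e_2,-e_3)$, uniformly in $j$ and $M$. Fix $c_1$ so that the coordinates of $e_2$ in both bases are within $1/2$ of $(0,1,0)$, and $|\det(a_j,e_2,n_j)|\ge1/2$. For $\alpha_1,\alpha_2\in[1,2]$, the point
$$z=\alpha_1a_j+\alpha_2n_j+\tau e_2$$
then has $d_{\mathcal C}(z)=1$ if $-h/4\le\tau<0$, and $d_{\mathcal C}(z)=2$ if $0<\tau\le h/4$.

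Let $\varepsilon=h/8$, and let $\mathcal G$ be the set of these points with $1\le j<M$ and $-\varepsilon<\tau<0$. Its $M-1$ pieces are disjoint, since they project onto different rays. Each has volume at least $\varepsilon/2$ and lies in the ball of radius $5$. So the Gaussian measure of $\mathcal G$ is bounded below by an absolute constant. For $z\in\mathcal G$ and $\lambda\in[1,2]$,
$$d_{\mathcal C}(z)=1,\qquad d_{\mathcal C}(z+\lambda\varepsilon e_2)=2,\qquad e_2'(z-\Pi_{\mathcal C}z)\le-c_1.\tag{D.1}$$
For the last inequality, note that $z-\Pi_{\mathcal C}z$ is a positive combination of $n_{j-1},n_j$ of total weight at least $1/2$. The second coordinates of these two vectors are at most $-2c_1$.

*Step 2: a sudden jump by two.* In $\mathbb R^7$ put $v=(e_2,e_2,1)$ and
$$Q_0=\mathcal C\times\mathcal C\times(-\infty,1],\qquad Q=Q_0-[0,\varepsilon]\,v.$$
Let $y=(z_1,z_2,y_7)$ with $z_1,z_2\in\mathcal G$, and let $\lambda\in[1,2]$. Then
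$$\Pi_{\lambda Q}(y)=\Pi_{\lambda Q_0}(y+sv)-sv,$$
where $s\in[0,\lambda\varepsilon]$ minimizes $\frac12\operatorname{dist}(y+sv,\lambda Q_0)^2$. The derivative $\psi(s)$ of this function is nondecreasing and 3-Lipschitz. Also
$$\psi(0)=\omega+(y_7-\lambda)_+=\max\{\omega,\lambda_0-\lambda\},$$
where $\omega=\sum_{i=1}^2e_2'(z_i-\Pi_{\mathcal C}z_i)$ and $\lambda_0=y_7+\omega$. By (D.1), $-10\le\omega\le-2c_1<-6\varepsilon$.

If $\lambda<\lambda_0$, then $\psi(0)>0$, so $s=0$. In this case also $y_7>\lambda$. If $\lambda>\lambda_0+6\varepsilon$, then $\psi<0$ on $[0,2\varepsilon]$, so $s=\lambda\varepsilon$. Both conclusions persist in a neighborhood of $y$. By (D.1), wherever the Jacobian exists,
$$d_{\lambda Q}(y)=2\ \text{ if }\lambda<\lambda_0,\qquad d_{\lambda Q}(y)\ge4\ \text{ if }\lambda>\lambda_0+6\varepsilon.$$

Let $y$ be standard Gaussian. Given $z_1,z_2$, we have $\lambda_0\sim\mathcal N(\omega,1)$. Hence the event $\{z_1,z_2\in\mathcal G,\ 1<\lambda_0<3/2\}$ has probability at least an absolute constant $c_2>0$.

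Put $d=\max\{0,\lfloor\log_2(c_2M/2)\rfloor\}$ and $\Gamma=(1,2)\cap2^{-d}\mathbb Z$. The interval $[\lambda_0,\lambda_0+6\varepsilon]$ meets $\Gamma$ with probability at most $6\varepsilon(2^d-1)\le c_2/2$. So, with probability at least $c_2/2$,
$$d_Q(y)<3<d_{2Q}(y)\quad\text{and}\quad d_{\lambda Q}(y)\ne3\ \text{ for all }\lambda\in\Gamma.\tag{D.2}$$

*Step 3: realization by a design.* Homogenizing Lemma D.1 shows that $\mathcal C$ is a linear image of a cone $\widetilde{\mathcal C}\subset\mathbb R^{2k+1}$ defined by at most $2mk+1$ inequalities. Thus $Q$ is a linear image of
$$\widetilde Q=\widetilde{\mathcal C}\times\widetilde{\mathcal C}\times(-\infty,1]\times[0,\varepsilon]\times[0,1]^{N-1-4k}\subset\mathbb R^{N+3}.$$
This polyhedron contains the origin and is defined by at most $4mk+11\le mN\le p$ inequalities.

After an invertible linear change of variables, the map onto $Q$ is $(u,z)\mapsto u$ with $u\in\mathbb R^7$. On $\widetilde Q$ we have $\|z\|\le C'(1+\|u\|)$ for some $C'$. Indeed, the polytope of Lemma D.1 is bounded, and $u$ controls the two homogenizing coordinates and the half-line coordinate.

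Let $\widetilde Q_\eta=\{(u,\eta z):(u,z)\in\widetilde Q\}$. As $\eta\downarrow0$, every point of $Q\times\{0\}$ is a limit of points of $\widetilde Q_\eta$, and every limit of such points lies in $Q\times\{0\}$. Hence $\Pi_{\lambda\widetilde Q_\eta}\to\Pi_{\lambda Q\times\{0\}}$ pointwise.

For fixed $\eta$, relax each defining inequality of $\widetilde Q_\eta$ by $\eta'>0$. The projections again converge pointwise as $\eta'\downarrow0$. The relaxed inequalities have positive right sides. After rescaling them and adding zero columns, the relaxed polyhedron is
$$P=\{u\in\mathbb R^{N+3}:X'u\le\mathbf 1\}$$
for an $(N+3)\times p$ matrix $X$.

Let $y$ consist of the first seven coordinates of $Y$. By Lemma B.1 we can choose $\eta$, and then $\eta'$, so that $d_{\lambda P}(Y)=d_{\lambda Q}(y)$ for all $\lambda\in\Gamma\cup\{1,2\}$, except with probability $c_2/4$.

The optimality conditions of the nonnegative lasso say that $Y-X\widehat\beta=\Pi_{\lambda P}(Y)$. By Lemma A.1 with $Z=X$, almost surely $D(\lambda)=N+3-d_{\lambda P}(Y)$. So (D.2) shows that, with probability at least $c_2/4$, the event $\mathcal B$ holds and $D\ne N$ on $\Gamma$. The first $d$ fits of Algorithm 1 use only points of $\Gamma$. On this event $T>d\ge k\log_2m-C$. ∎
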